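# Independent complements of maximum pseudo-likelihood estimates and the accuracy of two-stage posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior conditional on a maximum pseudo-likelihood estimate (MPLE) can serve as a prior for a second statistic that is independent of the MPLE. We ask how accurately such a second stage can restore the information that the MPLE loses. We suppose that the MPLE and some continuous supplementary statistics identify the parameter and are jointly normal up to $O(n^{-1/2})$ in total variation, uniformly over a compact parameter set. Errors are measured in total variation and averaged over the prior. An error $O(n^{-1/4})$ can always be achieved. If the directions in which the MPLE loses no information have constant dimension and are closed under Lie brackets, $O(n^{-1/2})$ can be achieved. If they are not closed under brackets, no statistic, randomized or not, improves on the order $n^{-1/4}$. This case occurs in simple linear regression and for Besag's MPLE in a three-site Gaussian Markov chain.

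*Keywords:* Approximate Bayesian computation, Basu's theorem, Data thinning, Frobenius theorem, Pseudo-likelihood.

*2020 MSC:* 62F15, 62B05, 62F12

## 1. Introduction

In approximate Bayesian computation (ABC), an MPLE $U$ is a convenient summary statistic. It is usually inefficient, so one adds supplementary statistics $V$. Soubeyrand and Haon-Lasportes (2015, Corollary 1) considered a statistic $T$ that is independent of $U$ and such that $(U,T)$ is as informative as $(U,V)$. Inference then proceeds in two stages: the posterior conditional on $U$ becomes a prior, which is updated with the likelihood of $T$. They regarded the existence of $T$ as a strong assumption, proposed $T=V-E(V\mid U)$ for normal statistics, and conjectured a similar result for asymptotically normal ones.

However, the regression of $V$ on $U$ generally depends on the parameter, so $V-E(V\mid U)$ is not a statistic. This raises the question studied here: *does an MPLE have an independent complement and, if not, how close to one can a statistic be?*

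Asymptotic normality of posteriors conditional on summaries is well understood (Yuan and Clarke, 2004; Frazier et al., 2018; Li and Fearnhead, 2018), but these results condition on all the summaries at once. Closer to our question, data thinning splits data into independent parts (Rasines and Young, 2023; Neufeld et al., 2024; Dharamshi et al., 2025). Dharamshi et al. (2024) show that a single multivariate normal vector with arbitrary unknown covariance cannot be split nontrivially, and Perry et al. (2026) give error bounds for an approximate thinning of score vectors. In these works both parts are designed by the analyst. Here one part is imposed, and we seek the best rate over all choices of the other. To our knowledge, this rate has not been studied.

We assume that $(U,V)$ is asymptotically normal in total variation (Assumption 1). When the error of this approximation is $O(n^{-1/2})$, our results are as follows.

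1. The conjecture holds, with an average posterior error $O(n^{-1/4})$. The error can be made $O(n^{-1/2})$ under an integrability condition on the directions in which $U$ loses no information (Theorem 1).
2. When these directions are not closed under Lie brackets, the order $n^{-1/4}$ is optimal among all statistics. Statistics that are asymptotically normal at rate $\sqrt n$, with a fixed mean function, do not even give a vanishing error (Theorem 2). An exact complement may fail to exist although $(U,V)$ is exactly normal.
3. In this non-integrable case, with $V$ scalar, a statistic whose dependence on $U$ is $o(n^{-1/4})$ is locally uninformative in the limit (Theorem 3). A converse of Basu's theorem thus holds for an estimate that is inefficient.

Several of our tools are classical. The upper bounds use Le Cam's discretization of a preliminary estimate (see van der Vaart, 1998, Section 5.7). The lower bounds follow small loops of flows, as in Hörmander (1967), and Theorem 3 uses the overlap argument of Basu (1958) and Koehn and Thomas (1975). A related integrability obstruction is known for orthogonal parametrizations (Amari, 1985; Cox and Reid, 1987).

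## 2. Main notations

Let $S=(U,V)\in\mathbb R^k\times\mathbb R^l$ have law $P_\theta$, the sample size $n$ being omitted. We think of $U$ as an MPLE of all or part of $\theta$, but only the following assumption is used. It holds throughout. We write $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Assumption 1.** *The set $\Theta\subset\mathbb R^q$ is compact and convex with nonempty interior. The prior density $\pi$ is bounded and bounded away from zero on $\Theta$. The law $P_\theta$ has a Lebesgue density $p_\theta(s)$, and*
$$\varepsilon_n:=\sup_{\theta\in\Theta}d_{TV}(P_\theta,\Phi_\theta)\to0,\qquad \Phi_\theta=\mathcal N\big(b(\theta),\Sigma(\theta)/n\big).$$
*Here $b=(b_1,b_2)$ and $\Sigma$ are $C^\infty$ on an open neighborhood $\mathcal O$ of $\Theta$, $b$ is injective with Jacobian $Db$ of rank $q$, and $\Sigma$ is positive definite.*

The density of $\Phi_\theta$ is $\varphi_\theta(s)=\varphi_\theta(u)\varphi_\theta(v\mid u)$, and similarly for $p_\theta$. Set
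$$B=\Sigma_{21}\Sigma_{11}^{-1},\qquad \Gamma=\Sigma_{22}-B\Sigma_{12},\qquad A=Db_2-B\,Db_1 .$$
Under $\Phi_\theta$, the law of $V$ given $U=u$ is $\mathcal N\big(b_2+B(u-b_1),\Gamma/n\big)$. The asymptotic information in $S$ that is missing from $U$ is
$$Db'\Sigma^{-1}Db-Db_1'\Sigma_{11}^{-1}Db_1=A'\Gamma^{-1}A .$$
We therefore call a smooth vector field $X$ *lossless* if $AX=0$. The bracket of two fields is $[X,Y]=(DY)X-(DX)Y$. We consider two conditions.

- **(I)** $A$ has constant rank on $\mathcal O$, and brackets of lossless fields are lossless.
- **(NI)** There are lossless fields $X,Y$ near an interior point $\theta_0$ of $\Theta$ such that $A[X,Y](\theta_0)\ne0$.

If $A$ has constant rank and $b,\Sigma$ are analytic on a connected $\mathcal O$, exactly one of these conditions holds. If $A$ has constant rank and $q\le2$, (I) is automatic.

A *statistic* $T$ takes values in any standard Borel space. It is drawn from a kernel $\kappa(dt\mid s)$, which may depend on $n$ and $\pi$ but not on $\theta$. Its laws $Q_\theta$ have densities $q_\theta$ with respect to a common measure $\nu$, because the $P_\theta$ are dominated. We call $T$ a *complement* if $p(\cdot\mid U,T)=p(\cdot\mid S)$ almost surely. This holds when $S$ is a function of $(U,T)$.

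We work in the limit of zero ABC tolerance. The *two-stage posterior* and its error are
$$\check p(\theta\mid U,T)\propto\pi(\theta)\,p_\theta(U)\,q_\theta(T),\qquad R_n(T)=E\,d_{TV}\big(p(\cdot\mid S),\check p(\cdot\mid U,T)\big),$$
where $\theta\sim\pi$ in the expectation. If $\check p$ cannot be normalized, we take it to be a point mass, so that the distance is one. The dependence between $U$ and $T$ is measured by
$$\beta_\theta(T)=d_{TV}\big(\mathcal L_\theta(U,T),\mathcal L_\theta(U)\otimes Q_\theta\big),\qquad \Delta_n(T)=\int_\Theta\beta_\theta(T)\pi(\theta)\,d\theta .$$
Let $\bar\beta_\theta(T)$ be the same coefficient computed with $S\sim\Phi_\theta$. Then $|\beta_\theta-\bar\beta_\theta|\le3\varepsilon_n$.

Positive constants $c,C$ may change from line to line. They never depend on $n$ or $T$, and the meaning of "$n$ large" does not depend on $T$. For $\Omega,\Omega'$ in a compact set of positive definite matrices, Pinsker's inequality gives
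$$d_{TV}\big(\mathcal N(m,\Omega/n),\mathcal N(m',\Omega'/n)\big)\le C\big(\sqrt n\,|m-m'|+\|\Omega-\Omega'\|\big).\tag{1}$$

## 3. Posterior conditional on an MPLE and a complement

We first relate the two measures of error.

**Lemma 1** (Dependence bounds the posterior error). *If $T$ is a complement, then $R_n(T)\le2\Delta_n(T)$.*

*Proof.* Let $M$ be the law of $(\theta,U,T)$. Let $\check M$ be the law obtained by making $U$ and $T$ independent given $\theta$, so that $d_{TV}(M,\check M)=\Delta_n(T)$. The conditional law of $\theta$ given $(U,T)$ is $p(\cdot\mid S)$ under $M$ and $\check p$ under $\check M$. Let $M^\circ$ combine the $(U,T)$-marginal of $M$ with the conditional law $\check p$. Then $R_n(T)=d_{TV}(M,M^\circ)$ and $d_{TV}(M^\circ,\check M)\le\Delta_n(T)$. The triangle inequality concludes. □

**Theorem 1** (Existence of nearly independent complements).

*(i) There are nonrandomized complements $T_n$ with $R_n(T_n)\le2\Delta_n(T_n)\le C(n^{-1/4}+\varepsilon_n)$.*

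*(ii) Under (I), there are nonrandomized complements $T_n$ with $R_n(T_n)\le2\Delta_n(T_n)\le C(n^{-1/2}+\varepsilon_n)$.*

Part (i) proves the conjecture recalled in the introduction, in the sense that $R_n(T_n)\to0$ under Assumption 1. The statistic is explicit. One rounds an estimate of $\theta$ to a grid of mesh $n^{-1/4}$, then reports the grid cell together with the residual of $V$ on $U$, using the regression coefficient of that cell.

*Proof.* By Lemma 1, it is enough to bound $\int\bar\beta_\theta\pi$. We therefore take $S=b(\theta)+n^{-1/2}\Sigma(\theta)^{1/2}\xi$ with $\xi$ standard normal. If two statistics agree outside an event of probability $p$, their coefficients $\bar\beta_\theta$ differ by at most $2p$.

Let $\tilde\theta(s)$ be a measurable minimizer of $|s-b(\cdot)|$ over $\Theta$. An injective immersion has a Lipschitz inverse on a compact set, so $|\tilde\theta(S)-\theta|\le C|\xi|/\sqrt n$. Partition $\Theta$ into cells $\Theta_j$ with a cubic grid of mesh $\eta\le1$. Let $J$ be the index of the cell containing $\tilde\theta(S)$, and $j(\theta)$ that of the cell containing $\theta$. The points of $\Theta$ within distance $r$ of a grid hyperplane have volume at most $Cr/\eta$. Hence
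$$\int_\Theta\Phi_\theta\{J\ne j(\theta)\}\,\pi(\theta)\,d\theta\le\frac{C}{\eta\sqrt n}.\tag{2}$$

(i) Choose $\theta_j\in\Theta_j$, write $B_j=B(\theta_j)$, and set
$$T_n=(J,\;V-B_JU).$$
This is a complement. Let $\theta\in\Theta_j$. Given $U$, the vector $V-B_jU$ is normal with covariance $\Gamma/n$ and mean $b_2-B_jb_1+(B-B_j)(U-b_1)$. By (1), the expected distance between this conditional law and $\mathcal N(b_2-B_jb_1,\Gamma/n)$ is at most $C\|B(\theta)-B_j\|\le C\eta$. Thus $\bar\beta_\theta(V-B_jU)\le C\eta$. With (2), we obtain
$$\int_\Theta\bar\beta_\theta(T_n)\pi(\theta)\,d\theta\le C\eta+\frac{C}{\eta\sqrt n},$$
and we take $\eta=n^{-1/4}$.

(ii) Let $r$ be the rank of $A$ and fix $\theta_0\in\Theta$. By the Frobenius theorem (Lee, 2013, Chapter 19), there is a smooth map $\tau$ from a neighborhood of $\theta_0$ to $\mathbb R^r$ with $\ker D\tau=\ker A$. Append zeros so that $\tau$ takes values in $\mathbb R^l$. The matrices $A$ and $D\tau$ have the same size, constant rank and kernel. So, near $\theta_0$, there is a smooth invertible matrix $M(\theta)$ with $MA=D\tau$.

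Let $\vartheta$ be a smooth map near $b(\theta_0)$ with $\vartheta(b(\theta))=\theta$ near $\theta_0$. Writing $\vartheta=\vartheta(s)$, define
$$g(s)=\tau(\vartheta)+M(\vartheta)\big\{v-b_2(\vartheta)-B(\vartheta)(u-b_1(\vartheta))\big\}.$$
The term in braces vanishes at $s=b(\theta)$. At this point,
$$Dg=D\tau\,D\vartheta+M\big\{(-B\;\;I)-A\,D\vartheta\big\}=M\,(-B\;\;I).\tag{3}$$
Hence $s\mapsto(u,g(s))$ is a diffeomorphism on a neighborhood of a closed ball $N$ centered at $b(\theta_0)$. Choose a neighborhood of $\theta_0$ on which (3) holds and whose image under $b$ lies in the concentric ball of half the radius.

Finitely many such neighborhoods cover $\Theta$. Fix $\eta$, independently of $n$, so that each cell $\Theta_j$ lies in one of them, with associated $g_j$ and $N_j$. Extend $g_j$ by zero outside $N_j$. Set $T_n=(J,1,g_J(S))$ if $S\in N_J$, and $T_n=(J,0,S)$ otherwise. Then $S$ is a function of $(U,T_n)$.

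Let $\theta\in\Theta_j$. The event $S\notin N_j$ has exponentially small probability. By Lemma 4 in Appendix A, the law of $(U,g_j(S))$ is within $Cn^{-1/2}$ of a normal law. By (3), its cross-covariance is $M(\Sigma_{21}-B\Sigma_{11})/n=0$. Thus $\bar\beta_\theta(g_j(S))\le Cn^{-1/2}$, and (2) completes the proof. □

## 4. Posterior conditional on an MPLE and an arbitrary statistic

We now show that, under (NI), the rate in Theorem 1(i) cannot be improved. The idea is that an accurate two-stage posterior forces $Q_\theta$ to change little along lossless directions. But a loop made of about $n^{1/4}$ lossless steps, each of length $n^{-1/2}$, displaces $\theta$ by $n^{-1/2}$ in a direction in which $Q_\theta$ must change.

Fix a statistic $T$ and write $d(\theta,\theta')=d_{TV}(Q_\theta,Q_{\theta'})$. Call a lossless field *admissible* if it has compact support in the interior of $\Theta$. The fields in (NI) become admissible after multiplication by a cutoff function equal to one near $\theta_0$. For an admissible $X$ with flow $F^X_t$, set
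$$\theta_\pm=F^X_{\pm1/\sqrt n}(\theta),\qquad v_n(X)=\int_\Theta d(\theta,\theta_+)\,d\theta .$$

Let $m_\theta(u)=b_2(\theta)+B(\theta)(u-b_1(\theta))$. Since $\theta_+=\theta+X(\theta)/\sqrt n+O(1/n)$ and $AX=0$, Taylor's formula gives
$$|m_{\theta_+}(u)-m_\theta(u)|\le C/n+C|u-b_1(\theta)|/\sqrt n .$$
Therefore, by (1),
$$\int\varphi_\theta(u)\,\big|\varphi_\theta(v\mid u)-\varphi_{\theta_+}(v\mid u)\big|\,ds\le Cn^{-1/2}.\tag{4}$$

For admissible $X,Y$, put $t=\lceil n^{1/4}\rceil/\sqrt n$ and $\Lambda_n=F^Y_{-t}\circ F^X_{-t}\circ F^Y_t\circ F^X_t$. Expanding the four flows to second order gives, uniformly on $\Theta$,
$$\Lambda_n(\theta)=\theta+n^{-1/2}[X,Y](\theta)+O(n^{-3/4}).\tag{5}$$

**Lemma 2** (Change of $Q_\theta$ along a loop). *For admissible $X,Y$,*
$$\int_\Theta d(\theta,\Lambda_n(\theta))\,d\theta\le Cn^{1/4}\max_{Z\in\{\pm X,\pm Y\}}v_n(Z).$$

*Proof.* The map $\Lambda_n$ is a composition of $4\lceil n^{1/4}\rceil$ steps of the form $F^Z_{1/\sqrt n}$. The total flow time is bounded, so all partial compositions are diffeomorphisms of $\Theta$ with Jacobians between $c$ and $C$. Apply the triangle inequality and change variables in each term. □

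**Lemma 3** (Constraints imposed by the posterior error). *Let $r_n=R_n(T)+\varepsilon_n+n^{-1/2}$ and let $X,Y$ be admissible. For $n$ large:*

*(a) $v_n(X)\le Cr_n$;*

*(b) if $A[X,Y]$ is not identically zero, then $\int_\Theta d(\theta,\Lambda_n(\theta))\,d\theta\ge c-Cr_n$.*

*Proof.* For $x,y\ge0$, let $\delta(x,y)=|x-y|/\max(x,y)$, with $\delta(0,0)=0$. For positive arguments, $\delta(x,y)=1-e^{-|\log x-\log y|}$. So $\delta$ is a metric bounded by one, it is invariant under positive scalings, and $x\,\delta(x,y)\le|x-y|$. Put $\lambda(ds,dt)=ds\,\kappa(dt\mid s)$.

*Comparison of likelihoods.* Let $w(s,t)$ be the marginal density of $S$ at $s$, divided by the normalizing constant of $\check p(\cdot\mid u,t)$. Set $w=0$ when this constant is zero or infinite. By the definition of $R_n$,
$$\int_\Theta\pi(\theta)\int\big|p_\theta(s)-w\,p_\theta(u)q_\theta(t)\big|\,d\lambda\,d\theta\le2R_n(T).$$
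The inner integral is at least $\int p_\theta(s)\,\delta\big(p_\theta(v\mid u),wq_\theta(t)\big)\,d\lambda$. Moreover,
$$\int p_\theta(s)\,\delta\big(p_\theta(v\mid u),\varphi_\theta(v\mid u)\big)\,ds\le\int\big|p_\theta(s)-p_\theta(u)\varphi_\theta(v\mid u)\big|\,ds\le4\varepsilon_n .$$
Replacing the weight $p_\theta(s)$ by $\varphi_\theta(s)$ costs at most $\varepsilon_n$. Since $\pi$ is bounded below, the function
$$e(\theta)=\int\varphi_\theta(s)\,\delta\big(\varphi_\theta(v\mid u),wq_\theta(t)\big)\,d\lambda$$
satisfies
$$\int_\Theta e(\theta)\,d\theta\le Cr_n.\tag{6}$$

The factor $w$ does not depend on $\theta$. By the triangle inequality and scale invariance,
$$\big|\delta(q_\theta,q_{\theta'})-\delta\big(\varphi_\theta(v\mid u),\varphi_{\theta'}(v\mid u)\big)\big|\le\delta\big(\varphi_\theta(v\mid u),wq_\theta\big)+\delta\big(\varphi_{\theta'}(v\mid u),wq_{\theta'}\big).$$
This also holds when $w=0$, since the right side is then 2. Define
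$$G(\theta,\theta')=\int(\varphi_\theta\wedge\varphi_{\theta'})(s)\,\delta\big(\varphi_\theta(v\mid u),\varphi_{\theta'}(v\mid u)\big)\,ds .$$
Integration gives
$$\Big|\int(\varphi_\theta\wedge\varphi_{\theta'})\,\delta(q_\theta,q_{\theta'})\,d\lambda-G(\theta,\theta')\Big|\le e(\theta)+e(\theta').\tag{7}$$

*Proof of (a).* Let $\psi(t)=(1-q_{\theta_+}(t)/q_\theta(t))_+$, with $\psi=0$ where $q_\theta=0$. Then $0\le\psi\le\delta(q_\theta,q_{\theta_+})$ and $d(\theta,\theta_+)=\int\psi\,dQ_\theta$. By (4), $G(\theta,\theta_+)\le Cn^{-1/2}$. So (7) yields
$$\int\psi\,(\varphi_\theta\wedge\varphi_{\theta_+})\,d\lambda\le e(\theta)+e(\theta_+)+Cn^{-1/2}.\tag{8}$$

We need to replace the weight $\varphi_\theta\wedge\varphi_{\theta_+}$ by $\varphi_\theta$. This is done by also taking one step backward. Let $\tilde\varphi_\pm$ be the normal densities with covariance $\Sigma(\theta)/n$ and means $b(\theta)\pm Db(\theta)X(\theta)/\sqrt n$. By (1), $\|\tilde\varphi_\pm-\varphi_{\theta_\pm}\|_1\le Cn^{-1/2}$. Also,
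$$\varphi_\theta^2=\exp(X'Db'\Sigma^{-1}DbX)\,\tilde\varphi_+\tilde\varphi_-\le L\,\tilde\varphi_+\tilde\varphi_-$$
for a constant $L\ge1$. The inequality of arithmetic and geometric means gives $\varphi_\theta\le L\tilde\varphi_++\tilde\varphi_-/4$, and hence
$$\varphi_\theta\le L(\varphi_\theta\wedge\tilde\varphi_+)+\tilde\varphi_-/4 .$$
Multiply by $\psi$, integrate against $\lambda$ and use (8):
$$d(\theta,\theta_+)\le L\{e(\theta)+e(\theta_+)\}+\tfrac14\int\psi\,dQ_{\theta_-}+C(\varepsilon_n+n^{-1/2}).$$
Since $0\le\psi\le1$, we have $\int\psi\,dQ_{\theta_-}\le d(\theta,\theta_+)+d(\theta_-,\theta)$.

Now integrate over $\Theta$. For $n$ large, the Jacobians of $\theta\mapsto\theta_\pm$ are at most 2. Thus $\int d(\theta_-,\theta)\,d\theta\le2v_n(X)$ and $\int e(\theta_+)\,d\theta\le2\int e(\theta)\,d\theta$. With (6), we obtain $v_n(X)\le\frac34v_n(X)+Cr_n$, which proves (a).

*Proof of (b).* We have
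$$\int\varphi_\theta\,\delta(q_\theta,q_{\theta'})\,d\lambda\le\varepsilon_n+\int q_\theta\,\delta(q_\theta,q_{\theta'})\,d\nu\le\varepsilon_n+2d(\theta,\theta').$$
Take $\theta'=\Lambda_n(\theta)$ in (7) and integrate. By (6) and the bounds on the Jacobian of $\Lambda_n$,
$$\int_\Theta G(\theta,\Lambda_n(\theta))\,d\theta\le2\int_\Theta d(\theta,\Lambda_n(\theta))\,d\theta+Cr_n.\tag{9}$$

The left side does not involve $T$. Fix $\theta$, put $h=[X,Y](\theta)$, and substitute $s=b(\theta)+x/\sqrt n$, with $x=(x_1,x_2)$. By (5), the two rescaled joint densities in $G$ converge pointwise to those of $\mathcal N(0,\Sigma)$ and $\mathcal N(Db\,h,\Sigma)$. The rescaled conditional densities converge to those of $\mathcal N(Bx_1,\Gamma)$ and $\mathcal N(Bx_1+Ah,\Gamma)$. By Fatou's lemma, $\liminf G(\theta,\Lambda_n(\theta))>0$ whenever $Ah\neq0$, which holds on a nonempty open set. By Fatou's lemma again, the left side of (9) is bounded below for $n$ large. □

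**Theorem 2** (Optimal accuracy in the non-integrable case). *Assume (NI).*

*(i) For $n$ large, every statistic $T$ satisfies*
$$R_n(T)\ge c\,n^{-1/4}-\varepsilon_n .$$
*Consequently, if $\varepsilon_n=o(n^{-1/4})$,*
$$\inf_TR_n(T)\;\asymp\;\inf_{T\text{ complement}}\Delta_n(T)\;\asymp\;n^{-1/4}.$$

*(ii) Suppose that $T_n$ takes values in a fixed Euclidean space and that $\sup_\theta d_{TV}\big(Q_\theta,\mathcal N(\tau(\theta),\Omega(\theta)/n)\big)\to0$, where $\tau$ is $C^1$ and $\Omega$ is continuous and positive definite on $\Theta$. Then $\liminf R_n(T_n)>0$.*

Part (i) places no restriction on the dimension or the regularity of $T$. It applies when $\varepsilon_n=0$, so exact normality of $(U,V)$ does not guarantee an independent complement. Part (ii) shows that the conjecture would be false if $T$ were required to be asymptotically normal in the same way as $S$.

*Proof.* Take admissible $X,Y$ with $A[X,Y]\not\equiv0$.

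(i) Lemmas 2 and 3 give $c-Cr_n\le Cn^{1/4}r_n$. Hence $r_n\ge cn^{-1/4}$, and the term $n^{-1/2}$ in $r_n$ is absorbed by decreasing $c$. The two equivalences follow from Theorem 1(i) and Lemma 1.

(ii) Suppose that $R_n(T_n)\to0$ along a subsequence. By Lemma 3(a), $v_n(X)\to0$ along it. But $d(\theta,\theta_+)$ converges to the distance between $\mathcal N(0,\Omega)$ and $\mathcal N(D\tau\,X,\Omega)$. Hence $D\tau\,X=0$ on $\Theta$, and likewise $D\tau\,Y=0$. So $\tau$ is constant along both flows, and $\tau\circ\Lambda_n=\tau$. Since $\Omega(\Lambda_n(\theta))\to\Omega(\theta)$, it follows that $d(\theta,\Lambda_n(\theta))\to0$ for every $\theta$. By dominated convergence, this contradicts Lemma 3(b). □

## 5. Statistics nearly independent of an MPLE

Theorem 2 concerns the recovery of all the missing information. One might hope to recover a fraction of it with much weaker dependence. The next result excludes this when $V$ is scalar.

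**Theorem 3** (A converse of Basu's theorem without sufficiency). *Assume that $l=1$ and that (NI) holds at $\theta_0$. There is a ball $\Theta_0$ centered at $\theta_0$ such that, for each $h\in\mathbb R^q$, for $n$ large and for every statistic $T$,*
$$\int_{\Theta_0}d_{TV}\big(Q_\theta,Q_{\theta+h/\sqrt n}\big)\,d\theta\le C_h\,n^{1/4}\big\{\Delta_n(T)+\varepsilon_n+n^{-1/2}\big\}.$$

Suppose that $\varepsilon_n=o(n^{-1/4})$. Then a statistic with dependence $o(n^{-1/4})$ has, on average over $\Theta_0$, no limiting power against any local alternative. By contrast, dependence $O(n^{-1/4})$ is enough to recover all the missing information (Theorem 1).

*Proof.* We first show that every admissible field $Z$ satisfies, for $n$ large,
$$v_n(Z)\le C\{\Delta_n(T)+\varepsilon_n+n^{-1/2}\}.\tag{10}$$
When $S\sim\Phi_\theta$, let $\bar Q_\theta$ be the law of $T$ and $\bar Q_{\theta,u}$ its law given $U=u$. Then $\bar\beta_\theta=\int\varphi_\theta(u)\,d_{TV}(\bar Q_{\theta,u},\bar Q_\theta)\,du$. With $\theta_+=F^Z_{1/\sqrt n}(\theta)$, for every $u$,
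$$d_{TV}(\bar Q_\theta,\bar Q_{\theta_+})\le d_{TV}(\bar Q_\theta,\bar Q_{\theta,u})+\tfrac12\int\big|\varphi_\theta(v\mid u)-\varphi_{\theta_+}(v\mid u)\big|\,dv+d_{TV}(\bar Q_{\theta_+,u},\bar Q_{\theta_+}).$$
Integrate against $\varphi_\theta(u)\wedge\varphi_{\theta_+}(u)$, whose mass is bounded below. By (4),
$$d(\theta,\theta_+)\le C(\beta_\theta+\beta_{\theta_+}+\varepsilon_n+n^{-1/2}).$$
Integrating over $\theta$ gives (10).

Choose a small closed ball $\Theta_0$ such that the scalar $A[X,Y]$ does not vanish on a neighborhood of $\Theta_0$ in the interior of $\Theta$. On this neighborhood, set
$$f=\frac{Ah}{A[X,Y]},\qquad X_1=fX,\qquad X_0=h-[X_1,Y].$$
Since $[X_1,Y]=f[X,Y]-(Df\,Y)X$, both $X_1$ and $X_0$ are lossless. Make $X_0,X_1,Y$ admissible with a cutoff equal to one near $\Theta_0$, and build $\Lambda_n$ from $X_1$ and $Y$. By (5), for $\theta\in\Theta_0$,
$$F^{X_0}_{1/\sqrt n}(\Lambda_n(\theta))=\theta+h/\sqrt n+O(n^{-3/4}).$$
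The loop and the last step are controlled by Lemma 2 and (10). The remainder contributes $O(\varepsilon_n+n^{-1/4})$, because (1) implies $d(\theta',\theta'')\le2\varepsilon_n+C\sqrt n|\theta'-\theta''|$. □

## 6. Examples

In both examples, $\Theta$ is any compact convex set with nonempty interior in the parameter space. We check (NI), with $l=1$ and $\varepsilon_n=O(n^{-1/2})$. All three theorems then apply, and the optimal error is of order $n^{-1/4}$.

### 6.1. Simple linear regression

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with
$$x_i\sim\mathcal N(\theta_1,1),\qquad y_i\mid x_i\sim\mathcal N\big(\theta_3+\theta_2(x_i-\theta_1),1\big).$$
Let $U$ consist of $\bar x$ and the least squares slope, and let $V=\bar y$. The vector $U$ maximizes the pseudo-likelihood formed from the marginal laws of the $x_i$ and the conditional laws of the differences $y_i-y_j$.

The pair $(\bar x,\bar y)$ is normal and independent of the slope. The slope is distributed as $\theta_2+t_{n-1}/\sqrt{n-1}$, where $t_{n-1}$ is a Student variable. So $\varepsilon_n=O(n^{-1/2})$, with $b(\theta)=\theta$, $B=(\theta_2,0)$ and $A=(-\theta_2,0,1)$. The fields $X=\partial_1+\theta_2\partial_3$ and $Y=\partial_2$ are lossless, and $A[X,Y]=-1$.

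### 6.2. A Gaussian Markov chain

Observe $n\ge3$ independent centered normal vectors in $\mathbb R^3$, whose precision matrix $K$ satisfies $K_{13}=0$. The parameter consists of the five free entries of $K$. Let $W$ be the empirical second moment matrix. The MPLE $U$ of Besag (1975) maximizes
$$\sum_{i=1}^3\Big\{\log K_{ii}-\frac{(KWK)_{ii}}{K_{ii}}\Big\}$$
subject to $K_{ii}>0$ and $K_{13}=0$. We supplement it with $V=W_{13}$, the empirical covariance of the two non-adjacent sites.

Suppose that $W$ is positive definite. As a function of the $i$th row of $K$, the $i$th term has a negative definite Hessian, and it tends to $-\infty$ at the boundary and at infinity. So $U$ exists, is unique and is analytic in $W$. It equals $K$ when $W=K^{-1}$. The derivative of $W\mapsto U$ at $K^{-1}$ is therefore onto, and its kernel is spanned by a single symmetric matrix $N$.

To find $N$, write $K=EK_0E$, where $E=\operatorname{diag}(e^{z_1},e^{z_2},e^{z_3})$ and $K_0$ has unit diagonal. Put $\alpha=(K_0)_{12}$ and $\gamma=(K_0)_{23}$, so that $\sigma:=1-\alpha^2-\gamma^2>0$. By scale equivariance, $N=E^{-1}N^0E^{-1}$, where $N^0$ spans the kernel at $K_0$. The estimating equations are affine in $W$. With $M=K_0N^0$, they give
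$$M_{12}+M_{21}=0,\qquad M_{23}+M_{32}=0,\qquad (MK_0)_{ii}=2M_{ii}\quad(i=1,2,3).$$
Substitution shows that a solution is
$$N^0_{11}=2\alpha^3\gamma,\qquad N^0_{22}=2\alpha\gamma,\qquad N^0_{33}=2\alpha\gamma^3,\qquad N^0_{13}=1-\alpha^4-\gamma^4,$$
$$2N^0_{12}=-\gamma\{(1+\alpha^2)^2-\gamma^4\},\qquad 2N^0_{23}=-\alpha\{(1+\gamma^2)^2-\alpha^4\}.$$
Since $N^0_{13}>0$, the analytic map $W\mapsto S$ is a local diffeomorphism at $K^{-1}$. In particular, $S$ has a Lebesgue density.

By Bartlett's decomposition, $K^{1/2}WK^{1/2}=LL'$ with $L$ lower triangular. The entries of $L$ are independent, with $nL_{ii}^2\sim\chi^2_{n-i+1}$ and $\sqrt nL_{ij}\sim\mathcal N(0,1)$ for $i>j$. By Stirling's formula, $L_{ii}^2$ is within $O(n^{-1/2})$ of $\mathcal N(1,2/n)$ in total variation. Lemma 4 then gives Assumption 1, with $\varepsilon_n=O(n^{-1/2})$ and $b(K)=(K,(K^{-1})_{13})$.

In general, $(Db\,h)'\Sigma^{-1}(0,v)=(Ah)'\Gamma^{-1}v$. So $Ah=0$ exactly when the shift of the mean is orthogonal, for the inverse covariance, to the directions that leave $U$ unchanged. In the coordinates $W$, this inner product is $\frac12\operatorname{tr}(KN_1KN_2)$, and the shift of the mean is $-K^{-1}\,dK\,K^{-1}$. Thus $\ker A$ is the kernel of the form $\omega=\operatorname{tr}(N\,dK)$, that is,
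$$\omega=-\alpha\gamma\sigma\big\{(1-\alpha^2+\gamma^2)\,dz_1-2\,dz_2+(1+\alpha^2-\gamma^2)\,dz_3\big\}+2N^0_{12}\,d\alpha+2N^0_{23}\,d\gamma .$$
Where $\alpha\gamma\ne0$, the fields
$$X=(1+\alpha^2-\gamma^2)\,\partial_{z_1}-(1-\alpha^2+\gamma^2)\,\partial_{z_3},\qquad Y=\partial_\alpha-\frac{N^0_{12}}{\alpha\gamma\sigma}\,\partial_{z_2}$$
are lossless. Their bracket is $[X,Y]=-2\alpha(\partial_{z_1}+\partial_{z_3})$, and
$$\omega([X,Y])=4\alpha^2\gamma\sigma\ne0 .$$
Condition (NI) therefore holds at every interior point at which both interactions are nonzero.

Replacing $P_\theta$ by $\Phi_\theta$ in this example gives an exactly normal pair $(U,V)$, with $U$ unbiased for $\theta$, that has no independent complement for $n$ large.

## 7. Discussion

The accuracy of a two-stage posterior depends on the geometry of the information lost by the MPLE. In dimension one or two, with $A$ of constant rank, a complement can be as accurate as the normal approximation itself, up to $O(n^{-1/2})$. From dimension three, brackets can force an error of order $n^{-1/4}$, even in elementary Gaussian models.

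The lower bound concerns procedures that combine the marginal likelihoods of $U$ and of a statistic $T$ defined before the data are seen. It does not affect ABC applied jointly to $(U,V)$, or the exact update based on the conditional law of $V$ given $U$. Nor does it cover summaries whose definition changes with the observed data, such as the scores of Ruli et al. (2016).

Some questions remain open. We have not identified the best constant in front of $n^{-1/4}$, and the rate $n^{-1/2}$ under (I) is only an upper bound. When the rank of $A$ varies and (NI) fails, we have only the general bound of Theorem 1(i). Finally, Assumption 1 excludes discrete summaries.

## Appendix A. A delta method in total variation

**Lemma 4.** *Let $S\sim\mathcal N(m,\Sigma/n)$ in $\mathbb R^p$. Let $F:\mathbb R^p\to\mathbb R^p$ be measurable, and $C^2$ on the ball of radius $r$ around $m$, with $DF(m)$ invertible. Then*
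$$d_{TV}\Big(\mathcal L(F(S)),\ \mathcal N\big(F(m),DF(m)\Sigma DF(m)'/n\big)\Big)\le Cn^{-1/2}.$$
*The constant depends only on $p$, $r$, and upper bounds on $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|DF(m)^{-1}\|$ and the second derivatives of $F$ on the ball.*

*Proof.* We may take $n$ large. After affine changes of variables, we must compare $H(\xi)$ with a standard normal vector $\xi$, where
$$|H(x)-x|\le C|x|^2/\sqrt n,\qquad\|DH(x)-I\|\le C|x|/\sqrt n\qquad\text{for }|x|\le\log n .$$
On this ball $H$ is injective, and the standard normal density $\varphi$ satisfies
$$\varphi(H(x))\,|\det DH(x)|\ge\varphi(x)\{1-C(1+|x|^3)/\sqrt n\}.$$
For every Borel set $E$, a change of variables therefore gives
$$P(\xi\in E)\ge P(H(\xi)\in E)-P(|\xi|>\log n)-Cn^{-1/2}.$$
Taking the supremum over $E$ proves the bound. □

## References

Amari, S., 1985. Differential-Geometrical Methods in Statistics. Springer, New York.

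Basu, D., 1958. On statistics independent of sufficient statistics. Sankhyā 20, 223–226.

Besag, J., 1975. Statistical analysis of non-lattice data. The Statistician 24, 179–195.

Cox, D. R., Reid, N., 1987. Parameter orthogonality and approximate conditional inference. J. Roy. Stat. Soc. B 49, 1–39.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J., Witten, D., 2024. Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D., Bien, J., 2025. Generalized data thinning using sufficient statistics. J. Amer. Statist. Assoc. 120, 511–523.

Frazier, D. T., Martin, G. M., Robert, C. P., Rousseau, J., 2018. Asymptotic properties of approximate Bayesian computation. Biometrika 105, 593–607.

Hörmander, L., 1967. Hypoelliptic second order differential equations. Acta Math. 119, 147–171.

Koehn, U., Thomas, D. L., 1975. On statistics independent of a sufficient statistic: Basu's lemma. Amer. Statist. 29, 40–42.

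Lee, J. M., 2013. Introduction to Smooth Manifolds, 2nd edition. Springer, New York.

Li, W., Fearnhead, P., 2018. Convergence of regression-adjusted approximate Bayesian computation. Biometrika 105, 301–318.

Neufeld, A., Dharamshi, A., Gao, L. L., Witten, D., 2024. Data thinning for convolution-closed distributions. J. Mach. Learn. Res. 25 (57), 1–35.

Perry, R., Panigrahi, S., Witten, D., 2026. Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Rasines, D. G., Young, G. A., 2023. Splitting strategies for post-selection inference. Biometrika 110, 597–614.

Ruli, E., Sartori, N., Ventura, L., 2016. Approximate Bayesian computation with composite score functions. Stat. Comput. 26, 679–692.

Soubeyrand, S., Haon-Lasportes, E., 2015. Weak convergence of posteriors conditional on maximum pseudo-likelihood estimates and implications in ABC. Statistics and Probability Letters 107, 84–92.

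van der Vaart, A. W., 1998. Asymptotic Statistics. Cambridge University Press.

Yuan, A., Clarke, B., 2004. Asymptotic normality of the posterior given a statistic. Canad. J. Statist. 32, 119–137.
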